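# Exact Agreement by Clique Gossiping on Large Complete Networks: A Characterization of the Initial Values

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the initial values from which clique gossiping can reach exact agreement on a large complete network. At each step $m$ of the $n$ nodes replace their states by their average, and the sequence of cliques may depend on the initial value. When $n$ has a prime factor that does not divide $m$, almost all initial values are known to admit no finite-time convergent sequence. We identify the exceptions. For every $m\ge2$ and all $n$ sufficiently large in terms of $m$, a real initial value admits such a sequence if and only if its average is an affine combination of its entries with weights in $\mathbb Z[1/m]$, at least $m$ of which are equal. For rational initial values the requirement of equal weights can be dropped, and $n\ge 2^{17}m^7$ suffices.

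## 1 Introduction

Gossip algorithms compute a network average through repeated local averaging, without a coordinator [2, 3]. Their convergence is usually asymptotic, but a suitable schedule can sometimes finish exactly. Shi et al. [4] proved that pairwise averaging can do so for all initial values precisely when the number of nodes is a power of two; see [6] for termination under random schedules.

Liu, Li, Anderson and Shi [1] introduced clique gossiping and studied finite-time convergence with cliques of a fixed size $m$. They showed that if $n$ has a prime factor not dividing $m$, then finite-time convergence is impossible outside a countable union of proper subspaces. Their argument does not say which subspaces occur. That information is what one needs in order to know whether a given network state can be averaged exactly.

The closest earlier result is due to Coviello Gonzalez and Chrobak [5]. It concerns $m=2$, $n\ge4$, and integer states with an integer average. They proved that exact agreement is possible if and only if, whenever all states are congruent modulo an odd number, the average is congruent to them too. We know of no published characterization for $m\ge3$, even for integer states.

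In this paper we treat every clique size, on the complete graph. Our contributions are the following.

- For $n\ge n_0(m)$, we give a necessary and sufficient condition on an arbitrary real initial value. We do not estimate $n_0(m)$ from above, but show that it is at least $2m$ when $m$ is an odd prime.
- For initial values of low rank over $\mathbb Q$, including all rational ones, we give a simpler criterion with an explicit polynomial bound on $n$.
- For $n\ge2^{16}m^7$, we show that the exceptional set in [1] contains hyperplanes. The impossibility result therefore cannot be improved in dimension.

The main difficulty is specific to $m\ge3$. Some initial values force the schedule to begin by bringing in one new node at a time. Following [5], we analyze such steps by keeping states integral and decreasing their sum of squares. Here this allows averaging only within a residue class modulo $m$. With two classes, a state that leaves one enters the other. With more classes, the process could stay among a few of them and never meet the remaining nodes. We prove that it can be steered.

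Section 2 presents the model. Section 3 states the results and proves them, subject to one proposition. Section 4 proves that proposition, and Section 5 concludes the paper.

## 2 Problem Definition

### 2.1 Clique-gossip Averaging Algorithm

Fix $m\ge2$ and the complete graph on $\mathrm V=\{1,\dots,n\}$. For a set $\mathrm C$ of $m$ nodes, let $\mathbf M_{\mathrm C}$ be the symmetric matrix that replaces the entries in $\mathrm C$ by their average. Write $\bar c$ for the average of $\mathbf c\in\mathbb R^n$.

**Definition 1.** An initial value $\mathbf c$ is *averageable* if $\mathbf M_{\mathrm C_T}\cdots\mathbf M_{\mathrm C_1}\mathbf c=\bar c\,\mathbf 1$ for some finite sequence of $m$-node cliques.

We use one construction from [1, Remark 1]. Any $m^l$ nodes can be averaged exactly by arranging them in an $l$-dimensional lattice and averaging along each direction in turn.

### 2.2 Certificates

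Let $R=\mathbb Z[1/m]$, and let $n'$ be the largest divisor of $n$ coprime to $m$. Write $v_p$ and $|\cdot|_p$ for the $p$-adic valuation and absolute value.

**Definition 2.** A *certificate* for $\mathbf c$ is a vector $\mathbf w\in R^n$ with $\mathbf 1^\top\mathbf w=1$ and $\mathbf w^\top\mathbf c=\bar c$. Its entries may be negative.

## 3 Initial Values with Finite-time Convergence

Our main result is the following.

**Theorem 1.** *For every $m\ge2$ there is $n_0(m)$ such that, for $n\ge n_0(m)$, an initial value $\mathbf c\in\mathbb R^n$ is averageable if and only if it has a certificate with at least $m$ equal entries.*

With more equal entries, the bound on $n$ becomes explicit. Let $n_1$ be the smallest power of $m$ that is at least $2^{16}m^6$. Thus $n_1<2^{16}m^7$.

**Theorem 2.** *Let $\mathbf w\in R^n$ have sum one and at least $n_1$ equal entries. Then a single clique sequence averages every $\mathbf c$ with $\mathbf w^\top\mathbf c=\bar c$.*

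**Corollary 1.** *Suppose the differences $c_i-c_1$ span a space of dimension $r$ over $\mathbb Q$, and $n\ge n_1+1+r\log_2n$. Then $\mathbf c$ is averageable if and only if $\bar c-c_1$ is an $R$-linear combination of these differences. In particular, for $n\ge2n_1$, an integer vector whose differences have greatest common divisor one is averageable if and only if $n'$ divides $\sum_ic_i$.*

**Corollary 2.** *Let $n\ge n_1$. If $n'=1$, every initial value is averageable. If $n'>1$, the averageable initial values contain a hyperplane and lie in a countable union of hyperplanes. They then have Hausdorff dimension $n-1$.*

**Example 1.** Let $m=3$, and let $n\ge n_1$ be even. If one node starts at the network average, then $\mathbf c$ is averageable, whatever the other entries are.

Suppose instead that $\bar c=(c_1+c_2)/2$ and that $\mathbf c$ is otherwise generic. A certificate must equal $(1-\lambda)\mathbf 1/n+\lambda(\mathbf e_1+\mathbf e_2)/2$. This requires both $1-\lambda\in nR$ and $\lambda\in2R$, so $\mathbf c$ is not averageable.

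**Example 2.** Let $m$ be an odd prime and $m+2\le n<2m$. Let $\mathbf c$ consist of $m$ ones, then $-m$, then zeros. The vector $\mathbf e_n$ is a certificate with $n-1$ equal entries.

Initially, $m$ nodes share a value whose $m$-adic absolute value exceeds that of every other entry. Each clique contains one of these nodes. If it contains fewer than $m$ of them, its average has a still larger absolute value. The property therefore persists, and $\mathbf c$ is not averageable. Hence $n_0(m)\ge2m$.

**Remark 1.** Theorem 3 of [1] also asserts that $m\mid n$ is necessary for averaging all initial values. That assertion conflicts with Corollary 2 and is incorrect. For $n=9$ and $m=6$, the cliques $\{1,\dots,6\}$, $\{4,\dots,9\}$, $\{2,\dots,7\}$, $\{1,2,3,4,8,9\}$ average every vector. Indeed, if $\bar c=0$, the first two steps leave three states equal to some $a$ and six equal to $-a/2$. We do not use that part of [1].

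### 3.1 Proof of Necessity for Theorem 1

Let $\mathbf M_{\mathrm C_T}\cdots\mathbf M_{\mathrm C_1}\mathbf c=\bar c\,\mathbf 1$, where we may assume $T\ge1$. Then $\mathbf w=\mathbf M_{\mathrm C_1}\cdots\mathbf M_{\mathrm C_T}\mathbf e_1$ is a certificate, and it is constant on $\mathrm C_1$. This argument holds for every $n\ge m$. $\square$

### 3.2 Proof of Theorem 2

Let $\mathcal P$ be the semigroup generated by the matrices $\mathbf M_{\mathrm C}$ and the permutation matrices. Call $\mathbf w$ *attainable* if some member of $\mathcal P$ has range contained in $\operatorname{span}\{\mathbf 1,\mathbf w\}$.

Permutations can be moved to the right of a product, so this member may be taken to be $\mathbf M_{\mathrm C_1}\cdots\mathbf M_{\mathrm C_T}$. If $\mathbf 1^\top\mathbf w=1$ and $\mathbf w^\top\mathbf c=\bar c$, then $\mathbf c-\bar c\,\mathbf 1$ is orthogonal to its range. Its transpose therefore averages $\mathbf c$. It suffices to prove attainability, for which we use the following rule:

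$$\mathbf w'\text{ attainable},\quad \mathbf P\in\mathcal P,\quad \mathbf P\mathbf w'\in\operatorname{span}\{\mathbf 1,\mathbf w\}\quad\Longrightarrow\quad\mathbf w\text{ attainable}.\tag{1}$$

A $j\times j$ matrix $B$ is *realized* if some member of $\mathcal P$ takes every vector $a\mathbf 1+(\mathbf d,0,\dots,0)$, with $\mathbf d\in\mathbb R^j$, to one of the form $a'\mathbf 1+(B\mathbf d,0,\dots,0)$. The next lemma uses dilution along a digit expansion, a standard device in sample preparation [7].

**Lemma 1.** *Let $n\ge n_1$ and $\kappa=\lfloor6\log_2n\rfloor$. Let $B$ be a $4\times4$ matrix with $|B_{il}|\le1/(4n)$. Suppose that all $B_{il}$ and all $t_l=(1-\sum_iB_{il})/n$ lie in $m^{-\kappa}\mathbb Z$. Then $B$ is realized.*

*Proof.* Take $a=0$. Let $K$ be the largest power of $m$ with $8mK\le n$, and put $f=\lfloor n/K\rfloor-1<8m^2$. We shall form $f$ blocks of $K$ nodes, leaving between $K$ and $2K-1$ nodes.

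Block $i$ is to receive the fraction $K(t_l+B_{il})$ of $d_l$ if $i\le4$, and the fraction $Kt_l$ otherwise. These fractions are nonnegative multiples of $m^{-\kappa}$. With $s_l=\sum_iB_{il}$, their sum is at most
$$(1-K/n)(1-s_l)+Ks_l\le1-K/n+K|s_l|\le1.$$

Represent $d_l$ by $[0,1]$, and mark the $f$ partial sums of these fractions. Averaging a node that holds an interval with $m-1$ empty nodes splits the interval into $m$ equal pieces. Keep splitting any piece with a mark in its interior. Each mark causes at most $\kappa$ splits. The four sources thus produce at most $4f\kappa m\le192m^3\log_2n$ pieces. This is less than $n/(8m^2)<K$.

Put the designated pieces into each block, fill it with empty nodes, and average it. With $t=\sum_lt_ld_l$, block $i$ now holds $t+(B\mathbf d)_i$ if $i\le4$, and $t$ otherwise.

Set aside one node from each of the first four blocks. The other nodes of those blocks, together with the leftover nodes, number fewer than $6K$. Add nodes holding $t$ until this set has the smallest size $m^l\ge6K$. This is possible because $6mK\le n-4$. Average the set. Since $\sum_ld_l=nt+\sum_i(B\mathbf d)_i$, conservation of the sum forces its average to be $t$. $\square$

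Call a $3\times3$ matrix $E$ *implementable* if $\varepsilon E$ is realized for some power $\varepsilon$ of $1/m$ with $(1-\varepsilon)/n\in R$. Products of implementable matrices are implementable.

**Lemma 2.** *Let $n\ge n_1$. A $3\times3$ matrix $E$ is implementable if its entries lie in $m^{-1}\mathbb Z\cap[-2n,2n]$ and its column sums lie in $1+n\mathbb Z$.*

*Proof.* Let $k$ be least with $m^k\ge n^4$. Let $u_i\in\{1,\dots,n'\}$ be the residue of $m^{ki}$ modulo $n'$, and choose $o\ge1$ with $u_o=1$. For $\mathbf d\in\mathbb R^3$ put $s=d_1+d_2+d_3$, and define
$$A_i(\mathbf d,d_4)=\big(\mathbf d,\;u_1d_4+[u_{i+1}-1-u_1(u_i-1)]s\big).$$
This map takes $(\mathbf d,(u_i-1)s)$ to $(\mathbf d,(u_{i+1}-1)s)$.

Consider $A_0\operatorname{diag}(E,1),A_1,\dots,A_{o-1}$. Their entries are at most $6n^2$ in absolute value. Their column sums are integers congruent to $m^k$ modulo $n'$. Also, $n/n'$ divides $m^{\lfloor\log_2n\rfloor}$. Hence each matrix, multiplied by $m^{-k}$, satisfies Lemma 1.

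Applied in order, the scaled matrices take $(\mathbf d,0)$ to $m^{-ko}(E\mathbf d,0)$. Finally, $m^{ko}\equiv1\pmod{n'}$. $\square$

Use the coordinates $(s;x,y)=(d_1+d_2+d_3;d_2,d_3)$. By Lemma 2, the maps sending $(s;x,y)$ to
$$(s;y,x),\quad(s;-x,y),\quad(s;x+y,y),\quad(s;x+s,y),\quad(s;x/m,y),\quad(s;0,0),\quad(s+ny;x,0)$$
are implementable. The first three generate the action of $\mathrm{GL}_2(\mathbb Z)$ on $(x,y)$. We complete the proof in three steps.

**Step 1.** The vector $\mathbf e_1$ is attainable. First average $n_1$ nodes. Suppose the output is constant on a set $Z$ with $n_1\le|Z|\le n-2$. Apply the map to $(s;0,0)$ in the subnetwork formed by $Z$ and two more nodes, counting one node of $Z$ as the third distinguished node. This enlarges the constant set by one. Eventually it contains $n-1$ nodes.

**Step 2.** Suppose $\mathbf w\in R^n$ has sum one and equals $a$ on all nodes except possibly the first two. Its coordinates are $(1-na;x,0)$ with $x\in R$. Starting from $\mathbf e_1=(1;0,0)$, we can reach $(1;x,-a)$ by adding $s$, changing signs, dividing by $m$ and swapping. The last of the seven maps then gives $(1-na;x,0)$. By (1), $\mathbf w$ is attainable.

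**Step 3.** Suppose $\mathbf w$ equals $a$ on $Z$, where $n_1\le|Z|\le n-3$. Work in a subnetwork of $\nu=|Z|+3$ nodes containing $Z$, and let the coordinates of $\mathbf w$ there be $(s;x,y)$.

Write $(x,y)=\gamma(x_0,y_0)$ with $\gamma\in R$ and coprime integers $x_0,y_0$. An implementable map, with some factor $\varepsilon$, takes $(s;\gamma,0)$ to $(s;x,y)$. Define $\mathbf w'$ on the subnetwork by the coordinates $\varepsilon^{-1}(s;\gamma,0)$ and the common value
$$a'=a-s(\varepsilon^{-1}-1)/\nu\in R.$$
Let it agree with $\mathbf w$ elsewhere.

The two vectors have the same sum, so $\mathbf w=\mathbf P\mathbf w'$ for some $\mathbf P\in\mathcal P$. Moreover, $\mathbf w'\in R^n$ is constant on $|Z|+1$ nodes. Induction and (1) finish the proof. $\square$

### 3.3 Proofs of the Corollaries

Corollary 2 follows from Section 3.1 and Theorem 2. Take $\mathbf w=\mathbf 1/n$ if $n'=1$, and $\mathbf w=\mathbf e_1$ otherwise. In the latter case $\mathbf 1/n\notin R^n$, so each possible certificate defines a proper hyperplane.

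The necessity in Corollary 1 follows from Section 3.1. For sufficiency, assume $n'>1$. For each prime $\ell\mid n'$, the differences generate a free module of rank $r$ over the local ring $\mathbb Z_{(\ell)}$. By Nakayama's lemma, some $r$ of the differences generate it. Let $I$ consist of node $1$ and the nodes selected for all these primes. Then $|I|\le1+r\log_2n$.

Consider the integers $h$ for which $h(\bar c-c_1)$ is an integer combination of the differences indexed by $I$. They form an ideal contained in no $\ell\mathbb Z$ with $\ell\mid n'$. Its generator $h$ is therefore coprime to $n'$. We obtain $\mathbf u\in h^{-1}\mathbb Z^n$, supported on $I$, with sum one and $\mathbf u^\top\mathbf c=\bar c$.

Choose an integer $\lambda$ with $\lambda\equiv0\pmod h$ and $\lambda\equiv1\pmod{n'}$. Then $(1-\lambda)\mathbf 1/n+\lambda\mathbf u$ is a certificate that is constant outside $I$. Theorem 2 applies. $\square$

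### 3.4 Proof of Sufficiency for Theorem 1

A vector that is constant on $m$ specified nodes will be written as a *state* $(a;b_1,\dots,b_N)$. We call $a$ the *hub* and the $b_i$ the *singles*.

The *move* $T_i$ averages single $i$ with $m-1$ hub nodes, and then relabels the remaining hub node as single $i$. It is given by a member of $\mathcal P$. On states it is invertible:
$$T_i:(a,b_i)\mapsto\Big(a+\frac{b_i-a}{m},\;a\Big),\qquad T_i^{-1}:(a,b_i)\mapsto\big(b_i,\;ma-(m-1)b_i\big).$$

**Proposition 1.** *There is $N_0(m)$ such that, in every rational state with at least $N_0(m)$ singles, a sequence of inverse moves makes two singles equal.*

Assume this proposition, and put $n_0=m+N_0+n_1$. Regard the given certificate as a state. Inverse moves preserve its sum and keep its entries in $R$. Use them to obtain a state $(a;b,b,\dots)$.

This state is the image, under a member of $\mathcal P$, of
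$$\big(b;\;0,\;ma-(m-2)b,\dots\big).$$
To see this, average the two displayed singles with $m-2$ hub nodes and relabel.

Leave the new zero untouched, and repeat with the other singles. After $n_1$ repetitions we have a vector in $R^n$ with sum one and $n_1$ zeros. It is attainable by Section 3.2. By (1), so is the original certificate. $\square$

**Remark 2.** Theorem 1 extends to any finite set $S$ of allowed clique sizes, for $n$ large in terms of $S$. Put $q=\prod_{s\in S}s$. The certificate must have entries in $\mathbb Z[1/q]$, at least $\min S$ of them equal. Indeed, the lattice construction averages any $q$ nodes. We can therefore use Section 3.2 with $q$ and Proposition 1 with $\min S$.

## 4 Gossiping through a Single Hub

In this section we prove Proposition 1. Each move is self-adjoint for the pairing
$$\langle(a;b_i),(\alpha;\beta_i)\rangle=ma\alpha+\sum_ib_i\beta_i.$$
Hence $\langle T_i\varphi,T_i^{-1}w\rangle=\langle\varphi,w\rangle$. It is enough to find $\varphi$ orthogonal to $w$ that can be moved to a state with hub zero and nonzero singles $1,-1$. The corresponding inverse moves then make two singles of $w$ equal.

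### 4.1 Legal Moves

Consider states with entries in $\mathbb Z$ or $\mathbb Z^2$. The move $T_i$ is *legal* if $b_i\equiv a\pmod m$. It is *proper* if also $b_i\ne a$; other legal moves change nothing. A state is *reachable* if legal moves lead to it. Legal moves preserve integrality and the residue of each single modulo $m$.

A state is *closed* if the hub of every reachable state is congruent modulo $m$ to at least four singles. A scalar state is *$k$-rich* if every residue class modulo $m$ contains at least $k$ singles. For $k\ge4$, such a state is closed.

A proper move decreases the nonnegative integer $ma^2+\sum_ib_i^2$. Thus a scalar state has a finite *life*, defined as the largest length of a sequence of proper moves.

We use three facts, all immediate from the formula for $T_i$ by induction.

**(F1)** Call a rational scalar state *dominated* at a prime $p\mid m$ if $|a|_p>|b_i|_p$ for all $i$. Every move preserves this property and multiplies $|a|_p$ by $1/|m|_p$.

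**(F2)** Suppose two states have hubs differing by $\Delta$ and agree on the singles used by a word of $s$ moves. After that word, their hubs differ by $um^{-s}\Delta$. Here $u$ is an integer coprime to $m$ that depends only on the word. If $m^s\mid\Delta$, legality of the word for one state implies legality for the other.

**(F3)** The move $T_i$ multiplies $a-b_i$ by $-1/m$ and preserves $ma+b_i$. It can be applied legally $s$ times in succession exactly when $m^s\mid a-b_i$.

### 4.2 Steering the Hub

Two singles that are congruent to the hub modulo a high power of $m$ give control over the later residues of the hub.

**Lemma 3.** *For every $j\ge1$ there is $D(j)$ with the following property. Suppose a closed state has $b_1\equiv b_2\equiv a\pmod{m^D}$, where $D\ge D(j)$. Put $e=(b_1-a)/m^D$. Then there is $z$ such that, for every $x\in\mathbb Z$, some reachable state has hub congruent to $z+xe$ modulo $m^j$. All these states are obtained using one set of singles, containing at most three from each residue class modulo $m$.*

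*Proof.* For each prime $p\mid m$, the number $1+m$ topologically generates an open pro-$p$ subgroup of $\mathbb Z_p^\times$. By the Chinese remainder theorem, there is $\eta\ge1$ such that the powers of $1+m$ cover $1+m^\eta\mathbb Z$ modulo every power of $m$. Put $J=\eta+j$.

Use only singles $1$ and $2$ for now. Subtract $a$ from the three entries involved and divide them by $m^D$. After $\tau$ moves they lie in $m^{-\tau}$ times the integer lattice. Let $y_\tau$ be $m^\tau$ times the difference between the hub and the single last used. Beginning with $T_1$ gives $y_1=e$. Repeating the last move changes the sign of $y_\tau$.

Suppose the last $J$ moves were repetitions. The other single has not changed during them, and neither has the conserved quantity in (F3). Multiplied by $m^\tau$, both are therefore zero modulo $m^J$. Consequently,
$$m^\tau\cdot\mathrm{hub}\equiv\frac{y_\tau}{m+1}\pmod{m^J}.$$
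Switching now to the other single gives $y_{\tau+1}\equiv-y_\tau/(m+1)\pmod{m^J}$.

Use $m^J+1$ blocks, each consisting of one move followed by $J$ repetitions. Begin the first block with $T_1$. Begin $h$ of the later blocks with a switch, and the others with a repetition. The total length $T=(J+1)(m^J+1)$ does not depend on $h$. At the end,
$$m^T\cdot\mathrm{hub}\equiv(-1)^{T-1}(1+m)^{-h-1}e\pmod{m^J}.$$

Take $D(j)=T$. In the original scale all these moves are legal. As $h$ ranges over $0,\dots,m^J-1$, the hubs cover a set of the form
$$z_0+m^{D'}e\,\mathbb Z\pmod{m^{D'+j}},\qquad D'=D-T+\eta.$$

Keep the states whose hubs lie in this set. Continue one of them for $D'$ legal moves, using in each class one fixed single other than $1$ and $2$. Closedness permits this. Apply the same word to the other states, and use (F2). $\square$

When $m$ has several prime factors, $e$ may be highly divisible by some of them. We gain control over the primes one at a time.

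Let $P$ be a set of prime factors of $m$. A scalar state has a *$(P,L)$-triple* if, for some $D\ge L$, two singles $b_1,b_2$ are congruent to $a$ modulo $m^D$, and $e=(b_1-a)/m^D$ satisfies
$$v_p(e)\le v_p(m)\qquad\text{for all }p\in P.$$

**Lemma 4.** *For every $L\ge1$ there is $k$ such that, for every $N$, there is $t$ with the following property. Every $k$-rich state with $N$ singles and life at least $t$ can reach a state with a $(P,L)$-triple for some nonempty $P$.*

*Proof.* Put $k=2m^L$, $L_1=k+L+1$ and $t=m^{(N+1)L_1}$. Along $t$ proper moves, two states are congruent modulo $m^{L_1}$. Call the earlier one $\sigma_0$, and let the word joining them have length $\pi$. Repeat this word indefinitely, obtaining $\sigma_0,\sigma_1,\dots$. Invertibility gives $\sigma_{\tau+\pi}\ne\sigma_\tau$ for every $\tau$.

As long as $\sigma_{\tau+\pi}\equiv\sigma_\tau\pmod{m^{L_1}}$, legality of the move at $\sigma_\tau$ implies legality of the move at $\sigma_{\tau+\pi}$. This cannot continue forever, since an infinite legal sequence is eventually constant.

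At the first failure we have two reachable states, congruent modulo $m^{L_1-1}$. Their singles are congruent modulo $m^{L_1}$, but their hubs are not. Their difference is therefore dominated at some prime dividing $m$.

Make $k$ legal moves from the first state, using distinct singles. The same moves are legal from the second, and the two runs stay congruent modulo $m^L$. Among the $2m^L+1$ hubs of the first run, three are congruent modulo $m^L$. Stop both runs at the last of these three times. The two earlier hubs are now held by singles.

In both runs these two singles are congruent to the hub modulo $m^L$. By (F1), in at least one run the three entries are not all equal. Let $D$ be maximal such that they are congruent modulo $m^D$. For one of the two singles we have $m\nmid e$. Hence $v_p(e)<v_p(m)$ for some $p\mid m$. $\square$

**Lemma 5.** *Let $P$ be a nonempty proper subset of the prime factors of $m$. For every $L\ge1$ there are $L'\ge L$ and $k$ with the following property. Every $k$-rich state with a $(P,L')$-triple can reach a state with a $(P',L)$-triple for some $P'\supsetneq P$.*

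*Proof.* Let $Q$ be the set of remaining prime factors, and factor $m=m_Pm_Q$ accordingly. Put
$$L_0=L+1,\quad C=m^{L_0},\quad\rho=D(1)+1,\quad G=L_0+C\rho,\quad j=5Cm^GG.$$
Take $k=j+4$ and $L'=\max\{L,D(j+1)\}$.

**Step 1. Storing prescribed residues.** A *fan of precision $i$* is a family of reachable states, agreeing on all unused singles, whose hubs form one coset of $m_Q^i\mathbb Z$ modulo $m^i$. Within a fan, the hub has a fixed residue modulo $m_Q^i$ and can have any residue modulo $m_P^i$.

Apply Lemma 3 with precision $j+1$. Since $\gcd(e,m^{j+1})$ divides $m\,m_Q^j$, we can select states whose hubs form a coset of $m\,m_Q^j\mathbb Z$ modulo $m^{j+1}$. One common move with an unused single gives a fan of precision $j$, by (F2).

Given a fan of precision $i\ge G$, keep the members whose hubs have a prescribed residue modulo $m_P^G$. Apply $G$ common legal moves with distinct unused singles. The first move stores the hub in a single, whose residue modulo $m^G$ is the same for all retained members. By (F2), the result is a fan of precision $i-G$.

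In this way store every residue modulo $m_P^G$ exactly $5C$ times. Our choices of $j$ and $k$ allow this.

**Step 2. Selecting a cluster.** Color each stored value by its residue modulo $m_Q^{L_0}$. There are at most $C$ colors. Give each residue modulo $m_P^G$ a color that occurs at least five times among its stored values.

We claim that there are $H\in[L_0,G-\rho]$, a class modulo $m_P^H$, and a color that occurs in every refinement of this class modulo $m_P^{H+\rho}$. Start with any class modulo $m_P^{L_0}$ and try the colors in turn. If a color fails, pass to a refinement in which it does not occur. Failure of all the colors would leave a residue with no color, which proves the claim.

Select five stored values of this color in each refinement. Return to the fan present just before the last selected value was stored. That value is now the hub. It forms a cluster with the other selected values, which are singles. The cluster is constant modulo $m_P^Hm_Q^{L_0}$, and each refinement contains at least four of its singles.

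**Step 3. The cluster is not constant modulo $m_Q^H$.** Let $s$ be maximal such that it is constant modulo $m_Q^s$. Then $L_0\le s<H$. Choose a single $b_1$ of the cluster that is not congruent to the hub modulo $m_Q^{s+1}$.

Now choose a member of the fan with hub $a\equiv b_1+m^s\pmod{m_P^G}$. This changes neither the hub modulo $m_Q^G$ nor the stored singles modulo $m^G$. The cluster is then constant modulo $m^s$. The number $e=(b_1-a)/m^s$ is coprime to $m_P$ and not divisible by $m_Q$. We have the required triple.

**Step 4. The cluster is constant modulo $m_Q^H$.** Subtract the hub from its entries and divide by $m^H$. This gives an integer state $\theta$, with hub zero, in which every residue modulo $m_P^\rho$ is held by at least four singles.

Call a move within the cluster *$P$-legal* if $(b_i-a)/m$ is integral at all primes in $P$. Such moves preserve the residues of the singles modulo $m_P$, so one is always available. We claim that some $P$-legal word makes the hub of $\theta$ nonintegral.

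Suppose not. Divide $\theta$ by the largest common divisor of its entries composed of primes in $Q$, and call the result $\theta'$. It is nonconstant modulo each prime in $Q$. If a $P$-legal word made its hub nonintegral, then at the first such time the state would be dominated at a prime in $Q$. By (F1), further $P$-legal moves would make the hub of $\theta$ nonintegral too. Thus all $P$-legal words are legal for $\theta'$, and $\theta'$ is closed.

Choose two singles of $\theta'$ congruent to $m_P^{D(1)}$ modulo $m_P^\rho$. Each can be used in $D(1)$ successive $P$-legal moves. By (F3), both are divisible by $m^{D(1)}$. Apply Lemma 3 with $j=1$ and $x\in m_Q\mathbb Z$. We obtain hubs with every residue modulo $m_P$ and a single residue modulo $m_Q$.

Since $P$-legal moves are legal, each of these hubs is congruent modulo $m$ to all singles in its class modulo $m_P$. The same holds for the initial hub. Hence $\theta'$ is constant modulo $m_Q$. This contradiction proves the claim.

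Take a shortest $P$-legal word making the hub of $\theta$ nonintegral. It is legal in the original state, because $H\ge1$. At its end choose a single $\theta_1\equiv\theta_{\rm hub}+1\pmod{m_P}$. In the original scale the cluster is constant modulo $m^{H-1}$, and the corresponding quotient is $e=m(\theta_1-\theta_{\rm hub})$. We have $v_p(e)=v_p(m)$ for $p\in P$, and $v_q(e)<v_q(m)$ for some $q\in Q$. This is the required triple. $\square$

### 4.3 Reduction to Bounded States

Call an integer scalar state *primitive* if the differences of its entries have greatest common divisor one.

**Lemma 6.** *There is $k=k(m)\ge4$ such that, for every $N$, there are $t\ge1$ and $B\ge1$ with the following property. Every primitive $k$-rich state with $N$ singles and life at least $t$ can reach a state whose entries differ by at most $B$.*

*Proof.* Apply Lemma 4 and then Lemma 5 repeatedly, choosing their depth parameters in reverse order. This gives $k=k(m)\ge4$ and $t=t(m,N)$ such that every $k$-rich state of life at least $t$ can reach a $(P,D(2))$-triple, with $P$ containing all prime factors of $m$.

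Legal moves preserve richness. They also preserve primitivity of a rich state: they are invertible modulo primes not dividing $m$, and richness handles the other primes. A longest sequence of proper moves passes through a state of life exactly $t$. It therefore suffices to show that only finitely many primitive $k$-rich states have hub zero and life exactly $t$.

For each such state, record all its words of proper moves. After each word, including the empty one, record which singles equal the hub. There are finitely many possible records. If there were infinitely many states, two linearly independent ones would have the same record. Call one of them $\sigma$, and extend it to a basis $\sigma,\delta$ of the integer points in their span.

Equalities between entries after a fixed word are linear conditions. Thus, after any word legal for $\sigma$, a single that equals the hub in $\sigma$ also equals the hub in $\delta$.

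Such a word keeps $\delta$ integral. Otherwise $\delta$ would be dominated at the first nonintegral step, and would remain so by (F1). Continuing until $\sigma$ has no proper move would make its hub equal to a single. The same equality would hold in $\delta$, contradicting domination.

Consequently the $\mathbb Z^2$-valued state $\xi=(\sigma,\delta)$ has the same legal words as $\sigma$, and is closed. Move to the triple provided above, of depth $D$. By (F3), both singles of the triple are congruent to the hub modulo $m^D$ in both coordinates. Write the quotient for the first single as $e=(e_1,e_2)$, and put $\gamma=\gcd(e_1,m)$. Then $e_1/\gamma$ is coprime to $m$.

Lemma 3, with $j=2$, gives hubs congruent to $z+y(m/\gamma)e$ modulo $m^2$ for all $y\in\mathbb Z$. Their first coordinates agree modulo $m$, so one unused single gives a legal move from all of them. In particular their second coordinates agree modulo $m$, and $e'=e/\gamma$ is integral. After this move the hubs cover a set
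$$z'+e'\mathbb Z\pmod m.$$

The first coordinates of these hubs run through every residue. Each hub is congruent, in both coordinates, to all singles whose first coordinate has that residue. Therefore every single of $\xi$ lies on this line modulo $m$. So does the initial hub $(0,0)$. It follows that $\delta$ is a multiple of $\sigma$ modulo $m$. This is impossible for a basis of all the integer points in a subspace. $\square$

### 4.4 Cancelling a Bounded State

The bounded state produced by Lemma 6 is not under our control. The next lemma provides one collection of additional singles that cancels all the possibilities.

**Lemma 7.** *For all $N,B\ge1$ there are an integer $\lambda\ne0$ and a finite multiset $\mathcal H$ of integers with sum zero, with the following property. Let $(a;b_1,\dots,b_N)$ be an integer state with entries in $[-B,B]$ and $ma+\sum_ib_i=0$. Then $(\lambda a;\lambda b_1,\dots,\lambda b_N,\mathcal H)$ can be moved to a state with hub zero and nonzero singles $1,-1$.*

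*Proof.* When the hub is zero, using the following singles from right to left returns the hub to zero and gives
$$\{(1-m)x,\;mx\}\to\{x,0\},\tag{2}$$
$$\{(1-m)x,\;mx+(1-m)y,\;my\}\to\{x,y,0\}.\tag{3}$$
Call a multiset *reducible* if, with hub zero, it can be moved to the required final form. Adding zeros preserves reducibility. So does replacing $x$ by the left side of (2), or $x,y$ by the left side of (3).

Put $\mu=m(1-m)$. Call a multiset $F$ *available* if $\mu^iF$ is contained in a reducible multiset for some $i\ge0$. The multiset $\{1,-1\}$ is available.

Expanding twice by (2) produces two copies of $\mu x$ from $x$. From $x,y$, it is also possible to produce $(1-m)x,my$ by (2), and then $\mu(x+y)$ by (3). Hence availability is preserved by duplicating elements, deleting elements, and replacing two elements by their sum. Every finite multiset of integers is therefore available.

Put $B'=mB(N+2mB+1)$. List every pair of integers $u,v\in[-B',B']$ exactly $B'$ times. Choose a reducible multiset $\mathcal D$ that contains, for each listed pair, separate elements
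$$x=\mu^i(1-m)u,\qquad y=\mu^imv,$$
with one common exponent $i$. Set $\lambda=\mu^{i+1}$, and replace each such pair in $\mathcal D$ by the gadget
$$\{(1-m)x,\;\lambda(u+v),\;my\}.$$

By (3), an unused gadget reduces to $\{x,y,0\}$. Alternatively, it can be used with two further singles $\lambda u=mx$ and $\lambda v=(1-m)y$. Two applications of (2) then give $x,y,0,0$ and the single $\lambda(u+v)$.

Let $\mathcal H$ be the modified multiset $\mathcal D$, together with one copy of $\lambda v$ for each integer $|v|\le mB$. Its sum is zero.

In the given state, first use the added single $\lambda(1-m)a$ to make the hub zero. The singles outside the modified $\mathcal D$ now have sum zero. There are $N+2mB+1$ of them, each of the form $\lambda v$ with $|v|\le mB$. Add them one at a time using the gadgets, and then reduce the unused gadgets. What remains is $\mathcal D$ together with zeros. $\square$

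### 4.5 Proof of Proposition 1

We first concentrate the arithmetic information of a state in boundedly many singles. Translation and scaling commute with moves, so we may use them freely.

**Lemma 8.** *There is $s_0=s_0(m)$ with the following property. Take a rational state with at least $s_0$ singles, all distinct. By inverse moves, translation and nonzero scaling, it can be made an integer state with hub zero in which some $s_0$ singles have greatest common divisor one.*

*Proof.* Make the state primitive, and write it as $(\alpha;\beta_1,\dots,\beta_N)$. Call a prime $\ell\nmid m$ *large* if the order $o$ of $-m$ modulo $\ell$ is at least $m+2$. Primes of order $o$ divide $(-m)^o-1$, so there are at most $mo$ of them. The number of primes that are not large is thus bounded in terms of $m$.

Modulo the product of the large primes dividing $\beta_1-\beta_2$, the inverse moves with indices at least $3$ generate a finite group. Every element of this group is a word in those inverse moves. Apply a uniformly random element. Say that one of these primes $\ell$ *fails* if the hub and singles $1,\dots,6$ are then all congruent modulo $\ell$.

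If $(\alpha;\beta_3,\dots,\beta_N)$ is constant modulo $\ell$, it stays so, and primitivity prevents failure. Otherwise its image is uniform on an orbit of nonconstant states over $\mathbb F_\ell$. Call a member *bad* if $\alpha=\beta_3=\dots=\beta_6$.

Partition the orbit according to the number $\nu$ of indices $i\ge7$ with $\beta_i\ne\beta_6$. A bad state has $\nu\ge1$. Measure its entries relative to $\beta_6$. Choose one of these $\nu$ indices and apply $T_i^{-1}$. The hub becomes nonzero, and single $i$ stays nonzero because $\ell\nmid m-1$.

Next apply $T_3^{-k_3},T_4^{-k_4},T_5^{-k_5}$, with exponents taken modulo $o$ and $k_3,k_4\ne1$. Starting from a nonzero hub $x$ and a zero single, $k$ inverse moves give
$$m\cdot\mathrm{hub}+\mathrm{single}=mx,\qquad\mathrm{hub}-\mathrm{single}=(-m)^kx.$$
These entries determine $x$ and $k$ modulo $o$. The new hub is zero only when $k\equiv1\pmod o$.

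Each bad state therefore has $\nu\,o(o-1)^2$ such continuations. The final state has the same $\nu$. It determines the three exponents and leaves at most $\nu$ choices for $i$, each determining the bad state. Thus $\ell$ fails with probability at most $1/[o(o-1)^2]$. The probability that any prime fails is at most
$$\sum_{o\ge m+2}\frac{m}{(o-1)^2}<1.$$

Choose a word with no failure. Translate the hub to zero and divide by the common divisor of the singles, which involves only primes dividing $m$. Singles $1,\dots,6$ have no common large prime factor. For each remaining prime, add one single not divisible by it. $\square$

We can now prove Proposition 1. Let $k$ be as in Lemma 6, and put $N_1=s_0+2mk+2$. Obtain $t,B$ from Lemma 6 for $N_1$ singles. Then obtain $\lambda,\mathcal H$ from Lemma 7 for $N_1,B$. All these quantities depend only on $m$.

Let $w$ be a rational state with sufficiently many singles. We may assume they are distinct. By Lemma 8, we may further assume that $w=(0;\beta_1,\dots,\beta_N)$ is integral and that $\gcd(\beta_i:i\in I_0)=1$ for a set $I_0$ of size $s_0$.

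By the pigeonhole principle, if $N\ge N_0(m)$, there are disjoint sets $I_1,I_2$ outside $I_0$, of sizes $2mk+2$ and $|\mathcal H|$, on whose union $\beta_i$ is constant modulo $\lambda m^{t+2}$.

Define a state $\psi$ on the hub and $I_0\cup I_1$ as follows.

- On $I_1$, place $k$ copies of each of $0,\dots,m-1$, their negatives, and the two numbers $\pm m^t$.
- On $I_0$, place $m^{t+2}x_i$, with integers $x_i$ to be chosen.
- Set the hub equal to $-m^{t+1}\sum_ix_i$.

Let $\varphi$ equal $\lambda\psi$ on these nodes, hold $\mathcal H$ on $I_2$, and vanish elsewhere. Its entries on $I_1$ and on $I_2$ each have sum zero. Their contribution to $\langle\varphi,w\rangle$ is therefore divisible by $\lambda m^{t+2}$. The rest of the pairing is
$$\lambda m^{t+2}\sum_{i\in I_0}x_i\beta_i.$$
We can choose the $x_i$ so that $\langle\varphi,w\rangle=0$.

The state $\psi$ is primitive and $k$-rich, and its sum over all nodes is zero. The single $m^t$ differs from the hub by a nonzero multiple of $m^t$, so its life is at least $t$ by (F3). Lemma 6 moves $\psi$ to a state with entries in $[-B,B]$. Lemma 7 then moves $\varphi$ to a state with hub zero and nonzero singles $1,-1$. The corresponding inverse moves make two singles of $w$ equal. $\square$

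## 5 Conclusions

For every clique size $m$ and all sufficiently large complete networks, we have characterized the real initial values from which clique gossiping can reach exact agreement. The only obstructions are the denominators available in the weights and the $m$ equal weights created by the first step. Both are already visible in a single row of the state transition matrix.

The threshold $n_0(m)$ supplied by our proof is very large, whereas the counterexamples we have found have $n<2m$. Determining its true growth is a natural next question. It also remains to find the shortest clique sequence for a given averageable initial value.
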